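\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\E}{\mathsf E}
\renewcommand{\P}{\mathsf P}
\newcommand{\I}{\mathsf I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Decompounding with an unknown count distribution:\\ critical values and a winding number}
\author{Claude}
\date{Autonomous unpublished manuscript}

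\begin{document}
\maketitle

\begin{abstract}
We study random sums $X=\xi_1+\dots+\xi_N$ of positive i.i.d.\ summands with a density, when neither the law of $\xi$ nor the law of $N$ is known. We assume that $N\ge1$ has an exponential moment, that $\P(N=1)>0$, and that the characteristic function of $\xi$ avoids the critical points of the generating function $P$ of $N$. The last condition holds for an open dense set of densities. For subexponential densities satisfying a mild condition at zero, we find all count laws near $P$ that are compatible with the law of $X$. They are those which preserve the values of $P$ at the critical points hit by the Laplace transform of $\xi$. The number $\kappa$ of hits, counted with multiplicity, is a winding number. We then consider a smooth $d$-parameter family of counts in which the parameter is identified and an explicit information matrix is nonsingular. With no smoothness or tail condition on $\xi$, we estimate the parameter and the distribution function of $\xi$ at rate $n^{-1/2}$, attain the exact local asymptotic minimax bound, and obtain a $\chi^2_{\kappa-d}$ test of the family. At the subexponential densities above, no test detects a bounded score direction that this test misses.
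\end{abstract}

\noindent\textbf{Keywords:} compound models, decompounding, identifiability, semiparametric efficiency, Wiener--Hopf index.

\section{Introduction}

Let $\xi_1,\xi_2,\dots$ be positive i.i.d.\ random variables, let $N\ge1$ be an independent count, and suppose that we observe independent copies of
\begin{equation}\label{model}
X=\sum_{k=1}^N\xi_k .
\end{equation}
Decompounding is the recovery of the law of $\xi$ from such data. For Poisson counts the theory begins with Buchmann and Gr\"ubel (2003). Functional limit theorems for Fourier estimators were proved by Nickl and Rei\ss\ (2012) and Coca (2018), and the matching information bounds by Trabs (2015). General counts were treated by B\o gsted and Pitts (2010), who invert the generating function of $N$ as a power series, and by Belomestny, Morozova and Panov (2024), who obtain rates for the density of $\xi$.

Both works on general counts take the law of $N$ as known. This is a strong assumption when only the totals are recorded. One would like to know whether the totals can be used to check it, or to replace it by an estimate. Belomestny et al.\ (2024) close by pointing out that the case where both laws are unknown has not been studied, even as regards identifiability.

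Some ambiguity cannot be avoided, since $N=1$ and $\xi=X$ always fit. The question is therefore which features of the count can be changed without changing the law of $X$, and how accurately the remaining features can be estimated. We answer the first part in a neighbourhood of the true count, for the heavy-tailed summands commonly used in insurance. We answer the second for parametric counts and nonparametric summands.

\medskip
\textit{Contribution.} Throughout, $N$ has an exponential moment, $\P(N=1)>0$, and $\xi$ has a density. Let $P$ be the generating function of $N$. Call a zero of $P'$ \emph{visible} if the Laplace transform of $\xi$ attains it in the open right half-plane. We assume, except in Theorem~\ref{thm:global}, that no zero of $P'$ is attained on the imaginary axis.

First, for subexponential densities with a mild condition at zero, we show that a count close to $P$ is compatible with the law of $X$ \emph{if and only if it has the same visible critical values}. Locally, finitely many complex numbers are thus all that the law of $X$ says about the count. For zero-truncated Poisson and negative binomial counts there are none. For a count with support $\{1,\dots,m\}$ they can determine every probability. For generic densities, the real visible critical values can also be read off the law of $X$ without any localisation.

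Second, we turn this into a statistical theory. For a smooth family of counts we compute the efficient information. When it is nonsingular and the parameter is identified, we construct jointly efficient estimators of the parameter and of the distribution function of $\xi$. The number of restrictions that can be tested is a winding number minus the number of parameters.

Several tools are borrowed. The Banach algebra approach to subexponential laws is due to Chover, Ney and Wainger (1973), and the factorisation behind the winding number goes back to Krein (1958). Critical values are classical coordinates for polynomials (Thom, 1965). We linearise the Fourier inversion in the spirit of Nickl and Rei\ss\ (2012) and Coca (2018), and use the generalised method of moments of Hansen (1982). The general link between testability, efficiency and the codimension of a tangent space is due to Chen and Santos (2018). What is new, to our knowledge, is the description of the restrictions that \eqref{model} imposes and the proof that locally there are no others.

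\medskip
\textit{Structure.} Section~\ref{sec:main} contains the results on identifiability (Subsection~\ref{sec:id}), the estimators and the test (Subsection~\ref{sec:est}), and the lower bounds (Subsection~\ref{sec:lb}). Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in Section~\ref{sec:proofs}, with auxiliary facts in the appendices.

\section{Main results}\label{sec:main}

Fix $\rho>1$ and give power series the norm $\|\sum_k a_kz^k\|=\sum_k|a_k|\rho^k$. Let $\cN$ be the set of probability generating functions $P(z)=\sum_{k\ge1}p_kz^k$ with $p_1>0$ and $\|P\|<\infty$. Let $\cD$ be the set of probability densities on $(0,\infty)$, with the $L^1$ metric. Power series act on functions and measures by convolution, with $h^{*0}=\delta_0$, and we write
\[
L_h(s)=\int e^{-sx}\,h(dx),\qquad \HH=\{s\in\C:\Re s>0\}.
\]
If $\xi$ has density $f$, then $X$ has density $g=P(f)$. Their distribution functions are $F$ and $G$.

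The starting point is the chain rule. Since $L_g=P\circ L_f$,
\begin{equation}\label{chain}
L_g'(s)=P'(L_f(s))\,L_f'(s),\qquad s\in\HH .
\end{equation}
Let $V=\{z\in L_f(\HH):P'(z)=0\}$ be the set of visible critical points. By \eqref{chain}, every \emph{visible critical value} $P(z)$, $z\in V$, is a critical value of the observable function $L_g$.

We call $(P,f)\in\cN\times\cD$ \emph{regular} if
\begin{equation}\label{reg}
P'(L_f(iu))\ne0,\qquad u\in\R .
\end{equation}
This is the basic condition of Belomestny et al.\ (2024), except that we allow the characteristic function to vanish. For each $P$ it holds on an open dense subset of $\cD$ (Appendix~\ref{app:reg}).

The function $P'\circ L_f$ tends to $p_1>0$ at infinity in $\overline\HH$. For a regular pair it therefore has finitely many zeros $s_j\in\HH$, with multiplicities $\mu_j$. They are non-real and come in conjugate pairs. We call
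\[
\kappa=\sum\nolimits_j\mu_j
\]
the \emph{index} of the pair. By the argument principle, $\kappa$ is the winding number about $0$ of the curve $u\mapsto P'(\E e^{iu\xi})$. In particular it is locally constant in $(P,f)$.

Let $\cS$ be the class of positive continuous $f\in\cD$ with the following two properties.
\begin{itemize}
\item[(S1)] $f$ is subexponential: as $x\to\infty$, $f(x+y)/f(x)\to1$ for each $y$, and $f^{*2}(x)/f(x)\to2$.
\item[(S2)] Near $0$, $f$ lies between two positive multiples of a nondecreasing function, or of $x^{-b}$ for some $b\in(0,1)$.
\end{itemize}
This class contains the Lomax (Pareto II), Burr and lognormal densities, and the Weibull densities with shape below $1$; see Foss, Korshunov and Zachary (2013, Chapter~4). It is dense in $\cD$, since it contains $(1-\eps)h+\eps(1+x)^{-2}$ for every continuous density $h$ with compact support in $(0,\infty)$.

\subsection{Identifiability}\label{sec:id}

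Fix $\eta>0$ so small that the closed discs of radius $\eta$ about the points of $V$ are disjoint, lie in the open unit disc, and contain no other zeros of $P'$. We say that $\widetilde P$ \emph{preserves the visible critical values} if
\begin{equation}\label{cv}
\widetilde P(\tilde z)=P(z)\quad\text{whenever}\quad z\in V,\quad |\tilde z-z|<\eta,\quad \widetilde P'(\tilde z)=0 .
\end{equation}

\begin{theorem}\label{thm:id}
Let $(P,f)$ be regular. There is $\eps>0$ such that the following holds for every $\widetilde P\in\cN$ with $\|\widetilde P-P\|<\eps$.
\begin{itemize}
\item[(i)] If $\widetilde P(\tilde f)=P(f)$ for some $\tilde f\in\cD$, then \eqref{cv} holds.
\item[(ii)] If $f\in\cS$ and \eqref{cv} holds, then $\widetilde P(\tilde f)=P(f)$ for exactly one $\tilde f\in\cD$. Moreover, $\|\tilde f/f-1\|_\infty\to0$ as $\widetilde P\to P$.
\end{itemize}
\end{theorem}

No parametric form is imposed on either law, and multiple critical points are allowed. The proof shows that all the ambiguity in (ii) comes from a holomorphic change of variable $R$, with $\widetilde P\circ R=P$ and $L_{\tilde f}=R\circ L_f$.

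\begin{remark}
The empirical Laplace transform $\widehat L(s)=n^{-1}\sum_ie^{-sX_i}$ reproduces the visible critical values at rate $n^{-1/2}$. Indeed, $\widehat L-L_g$ and its derivative are $O_\P(n^{-1/2})$ locally uniformly in $\HH$. Hence $\widehat L$ has a critical point $\hat s$ converging to $s_j$, and
\[
|L_g(\hat s)-L_g(s_j)|\lesssim|\hat s-s_j|\,|L_g'(\hat s)|=o_\P(n^{-1/2}).
\]
\end{remark}

The factor $L_f'$ in \eqref{chain} also produces critical values of $L_g$. The next result separates the two sources without assuming that the count is approximately known. For $v\in\C$, let $\#_g(v)$ and $\#_{P,f}(v)$ be the numbers of zeros of $L_g'$ and of $P'\circ L_f$ in $\{s\in\HH:L_g(s)=v\}$, counted with multiplicity. Clearly $\#_{P,f}\le\#_g$.

\begin{theorem}\label{thm:global}
Let $P\in\cN$ and $f_0\in\cD$. For all $b$ in a dense $G_\delta$ subset of $C_0[0,\infty)$, the densities $f=f_0e^b/\int f_0e^b$ and $g=P(f)$ satisfy
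\[
\#_{P,f}(v)=\#_g(v)\qquad\text{whenever }\#_g(v)\ge2 .
\]
In particular, the real critical values of $L_g$ on $\HH$ are exactly the real visible critical values of $P$. If $g=\widetilde P(\tilde f)$ for any $(\widetilde P,\tilde f)\in\cN\times\cD$, then every real visible critical value of $(\widetilde P,\tilde f)$ is a visible critical value of $(P,f)$.
\end{theorem}

We call these densities \emph{generic}. If $f_0\in\cS$, they belong to $\cS$.

\subsection{Estimation and testing}\label{sec:est}

Let $\Theta\subset\R^d$ be compact. Let $\theta\mapsto P_\theta\in\cN$ be continuous on $\Theta$, and twice continuously differentiable in norm near an interior point $\theta_0$. Put $P=P_{\theta_0}$, let $\dot P$ be the gradient in $\theta$ at $\theta_0$, and suppose that $(P,f)$ is regular. The case $d=0$ is that of a known count. Terms involving vectors of dimension zero are to be omitted.

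Write $\langle\nu,\nu'\rangle=\int\nu\nu'g$, and call $\nu$ centred if $\langle\nu,1\rangle=0$. Let $\cE$ be the real span of the centred versions of
\[
\Re(x^le^{-s_jx}),\qquad \Im(x^le^{-s_jx}),\qquad 0\le l<\mu_j .
\]
A nonzero real-analytic function cannot vanish on a set of positive measure, so $\dim\cE=\kappa$. Let $\Pi$ be the orthogonal projection onto $\cE$. It extends to $L^1(g)$ because the elements of $\cE$ are bounded. Define
\begin{equation}\label{info}
\ell=\dot P(f)/g,\qquad \ell^*=\Pi\ell,\qquad \I=\langle\ell^*,\ell^{*\top}\rangle .
\end{equation}
Here $\dot P(f)$ vanishes where $g$ does, since $p_k=0$ forces $\dot p_k=0$.

For $a\in\R^d$, we have $\I a=0$ exactly when $a^\top\dot P\circ L_f$ vanishes at each $s_j$ to order at least $\mu_j$. Therefore
\begin{equation}\label{rank}
\I a=0\iff a^\top\dot P/P'\ \text{ has no pole in }V .
\end{equation}
If all $s_j$ are simple, then $\I=B^*C^{-1}B$, where $B^*$ is the conjugate transpose of $B$ and
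\[
B_{j\cdot}=\dot P(L_f(s_j))^\top,\qquad C_{jk}=L_g(s_j+\overline{s_k})-L_g(s_j)\overline{L_g(s_k)} .
\]
The rows of $B$ are the gradients of the visible critical values.

By \eqref{reg} and Wiener's lemma, $q=P'(f)$ has a convolution inverse $r$ in $\cA=\C\delta_0\oplus L^1(\R)$. For a finite measure $h$ put $\cC h(t)=h((-\infty,t])$. Let $\psi_t$ be the centred version of $x\mapsto\cC r(t-x)$. If $\I$ is nonsingular, put
\[
\psi_t^*=(1-\Pi)\psi_t-\langle(1-\Pi)\psi_t,\ell\rangle^\top\I^{-1}\ell^* .
\]
Let $(\zeta,Z)$ be centred Gaussian with the covariance of $\bigl(\I^{-1}\ell^*(X),(\psi_t^*(X))_{t\in\R}\bigr)$.

Our procedure inverts the model on the whole real line, and then measures how much of the result falls on the negative half-line. For a bounded function $H$, define $MH\in\R^\kappa$ by
\[
(MH)_j=\int_{-\infty}^0|t|^{j-1}e^tH(t)\,dt,\qquad j=1,\dots,\kappa .
\]
Let $\mathbf m(x)=M(t\mapsto\psi_t(x))$, $\Sigma=\langle\mathbf m,\mathbf m^\top\rangle$ and $\mathbf c(t)=\langle\mathbf m,\psi_t\rangle$. Lemma~\ref{lem:index} shows that the components of $\mathbf m$ form a basis of $\cE$. The estimators are built in four steps.

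\begin{enumerate}
\item Let $k_n=\lfloor n^{1/3}\rfloor$. Let $\hat g$ be the histogram which puts equal mass on the intervals between the order statistics $X_{(1)},X_{(1+k_n)},X_{(1+2k_n)},\dots$.
\item Fix a closed set $\cF\subset\cD$, for instance $\cD$ itself. Let $(\check\theta,\check f)$ minimise $\|P_\theta(h)-\hat g\|_1$ over $\Theta\times\cF$ to within $1/n$. Compute $\kappa$, $\Sigma$ and $\mathbf c$ at this pilot pair, and denote the last two by $\widehat\Sigma$ and $\hat{\mathbf c}$.
\item For each $\theta$, let $\hat f_\theta$ be the real $h\in L^1(\R)$ such that
\[
P_\theta(h)=\hat g,\qquad \textstyle\int h=1,\qquad\|h\|_1<\rho,\qquad P_\theta'(L_h(iu))\neq0\ \text{ for all }u\in\R .
\]
Put $\widehat F_\theta=\cC\hat f_\theta$ and $T_n(\theta)=M\widehat F_\theta$.
\item Let $\hat\theta$ be the stationary point of $T_n^\top\widehat\Sigma^{-1}T_n$ nearest to $\check\theta$, and set
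\[
\widehat F(t)=\widehat F_{\hat\theta}(t)-\hat{\mathbf c}(t)^\top\widehat\Sigma^{-1}T_n(\hat\theta),\qquad
J_n=n\,T_n(\hat\theta)^\top\widehat\Sigma^{-1}T_n(\hat\theta).
\]
\end{enumerate}

Step 3 has at most one solution, because the set on which the Fourier transforms of two solutions agree is open, closed and contains $0$. If a step fails, the output is set to zero. We need the pilot to be identified:
\begin{equation}\label{A}
f\in\cF,\quad\text{and $\theta_0$ is the only $\theta\in\Theta$ with }g\in P_\theta(\cF).
\end{equation}
Finally, let $\Pi_0$ be the projection onto the orthogonal complement in $\cE$ of the components of $\ell^*$.

\begin{theorem}\label{thm:est}
Let $(P_{\theta_0},f)$ be regular and let $\I$ be nonsingular. Then \eqref{A} holds with $\cF=\cD$ if $\Theta$ is a sufficiently small ball about $\theta_0$. Whenever \eqref{A} holds, the following is true.
\begin{itemize}
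\item[(i)] Let $(\theta_n,f_n)\to(\theta_0,f)$ in $\Theta\times\cD$, at any speed. Let $F_n=\cC f_n$, and let the sample have density $P_{\theta_n}(f_n)$. Then
\[
\sqrt n\,(\hat\theta-\theta_n,\ \widehat F-F_n)\Rightarrow(\zeta,Z)\quad\text{in }\R^d\times\ell^\infty(\R),
\qquad J_n\Rightarrow\chi^2_{\kappa-d}.
\]
\item[(ii)] Let $\nu$ be bounded and centred, and let the sample have density $g(1+\nu/\sqrt n)$. Then $J_n$ converges to the noncentral $\chi^2_{\kappa-d}$ law with noncentrality $\langle\Pi_0\nu,\Pi_0\nu\rangle$.
\end{itemize}
\end{theorem}

No moment, smoothness or boundedness of $f$ is assumed here.

\subsection{Minimax optimality}\label{sec:lb}

Let $\lambda:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. Let $\|(a,H)\|_*$ be any one of $|a|$, $\sup_t|H(t)|$, or $|H(t_0)|$ for a fixed $t_0$. For an estimator $S_n$ of the parameter and the distribution function, put
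\[
\mathcal R_{n,\eps}(S_n)=\sup_{|\theta-\theta_0|+\|h-f\|_1<\eps}\E_{\theta,h}\,\lambda\bigl(\sqrt n\,\|S_n-(\theta,\cC h)\|_*\bigr),
\]
where $(\theta,h)$ ranges over $\Theta\times\cD$. Outer expectations are used where necessary.

\begin{theorem}[Lower bounds]\label{thm:lb}
Let $(P_{\theta_0},f)$ be regular.
\begin{itemize}
\item[(i)] If $\I$ is nonsingular, then for every $\eps>0$,
\[
\liminf_{n\to\infty}\ \inf_{S_n}\mathcal R_{n,\eps}(S_n)\ \ge\ \E\,\lambda(\|(\zeta,Z)\|_*).
\]
Under \eqref{A}, the right-hand side equals $\lim_{\eps\to0}\limsup_n\mathcal R_{n,\eps}(\hat\theta,\widehat F)$.
\item[(ii)] If $\I$ is singular and $\|(a,H)\|_*=|a|$, then $\inf_{S_n}\mathcal R_{n,\eps}(S_n)\to\sup\lambda$ for every $\eps>0$.
\item[(iii)] Let $f\in\cS$, and let $\nu$ be bounded and centred with $\Pi_0\nu=0$. Then there are $(\theta_n,f_n)\to(\theta_0,f)$ such that samples of size $n$ from $P_{\theta_n}(f_n)$ and from $g(1+\nu/\sqrt n)$ are at total variation distance $o(1)$.
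\end{itemize}
\end{theorem}

In the setting of Theorem~\ref{thm:est} with $f\in\cS$, the model therefore has exactly $\kappa-d$ locally testable restrictions. The statistic $J_n$ has power against every direction with $\Pi_0\nu\ne0$. No test whose level holds locally uniformly has power above that level against any other direction.

\section{Examples}\label{sec:ex}

Visible critical points lie in the open unit disc. Conversely, if $f_n$ converges weakly to the point mass at $1$, then $L_{f_n}\to e^{-s}$ locally uniformly. By Hurwitz's theorem, $L_{f_n}(\HH)$ eventually covers any compact subset of the punctured disc. So every critical point in the open disc is visible when the summands are sufficiently concentrated, for instance lognormal with small log-variance.

\begin{example}
For zero-truncated Poisson and negative binomial counts, including the geometric law, $P'$ has no zero in the closed unit disc. Every pair is regular and $V=\emptyset$. If $f\in\cS$, then \emph{every} sufficiently close count law reproduces the law of $X$ exactly. No sample size separates these counts from their neighbours.
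\end{example}

\begin{example}\label{ex:two}
Let $P(z)=pz+(1-p)z^2$. The critical point and the critical value are
\[
z_p=-\frac{p}{2(1-p)},\qquad v_p=-\frac{p^2}{4(1-p)} .
\]
The point $z_p$ lies in the open disc when $p<2/3$. Since $\dot P(z_p)=z_p-z_p^2\ne0$, a regular pair has $\I>0$ exactly when $z_p$ is visible.

For gamma summands of shape $a>2$, we have $L_f(s)=(1+s)^{-a}$, and $z_p$ is visible if and only if $|z_p|<\cos^a(\pi/a)$. For $p=0.3$ and $a=4$ this reads $3/14<1/4$. That pair is regular with $\kappa=2$. One restriction estimates $p$, and the other tests that the critical value is real.
\end{example}

\begin{example}\label{ex:bin}
The zero-truncated binomial law with $m\ge2$ trials and success probability $p$ has the single critical point $-(1-p)/p$, of multiplicity $m-1$. It can be visible exactly when $p>1/2$. The critical value $-(1-p)^m/(1-(1-p)^m)$ has nonzero derivative in $p$, so again $\I>0$ is equivalent to visibility.
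\end{example}

In Examples~\ref{ex:two} and~\ref{ex:bin} the set $\Theta$ need not be small. Let $\Theta$ be any compact interval in $(0,2/3)$, respectively in $(1/2,1)$. Let $\cF$ consist of the densities with mass at least $1-\gamma$ in $[1-\gamma,1+\gamma]$. For small $\gamma$, the critical point is visible throughout $\Theta\times\cF$. The critical value is real and determines $p$, so Theorem~\ref{thm:global} gives \eqref{A} for generic $f\in\cF$.

\begin{example}
Consider all laws with support $\{1,\dots,m\}$, so that $d=m-1$. The directions $Q=a^\top\dot P$ are the real polynomials of degree at most $m$ that vanish at $0$ and $1$. For a regular pair, \emph{$\I$ is nonsingular if and only if every zero of $P'$ is visible}.

Indeed, if all zeros are visible and $\I a=0$, then \eqref{rank} makes $Q/P'$ affine. It vanishes at $0$ and $1$, so $Q=0$. Otherwise, $z(z-1)$ times the factor of $P'$ with roots in $V$ is a null direction.

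By the Enestr\"om--Kakeya theorem, all zeros of $P'$ lie in the open disc when $kp_k$ is strictly increasing, as it is for the uniform law. For such counts and regular, sufficiently concentrated summands, the whole law of $N$ and the distribution function of $\xi$ can locally be estimated together at rate $n^{-1/2}$.
\end{example}

\section{Discussion}\label{sec:disc}

Critical points of the generating function are an obstacle to inversion when the count is known. When it is unknown and the summands have a density in $\cS$, they are the only local source of information about it.

The restriction to a family of counts in Theorem~\ref{thm:est} cannot be dropped. Apply Theorem~\ref{thm:id} to the generating function $z$. For $f\in\cS$ and $Q(z)=(1-\eps)z+\eps z^2$ with small $\eps>0$, it gives $f=Q(\tilde f)$ with $\tilde f\ne f$. Hence $P(f)=(P\circ Q)(\tilde f)$ for every $P$.

If zero counts occur and are recorded, the atom of $X$ at $0$ gives $\P(N=0)$. Our results then apply to the nonzero observations and to the law of $N$ given $N\ge1$.

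Theorems~\ref{thm:id}(ii) and~\ref{thm:lb}(iii) use heavy tails. Parts (i) and (ii) of Theorem~\ref{thm:lb} hold at every regular density, but their neighbourhoods contain heavy-tailed laws, so prior knowledge of light tails may give more information. We do not describe the full set of compatible counts far from $P$. We also do not treat $\P(N=1)=0$, or inference at pairs that violate \eqref{reg}.

\section{Proofs}\label{sec:proofs}

We begin with a continuity property of decompounding.

\begin{lemma}\label{lem:proper}
Each $P\in\cN$ is injective on $\cD$. If $P_n\to P$ in $\cN$, $f_n\in\cD$ and $P_n(f_n)\to g$ in $L^1$, then $f_n$ converges in $L^1$ to some $f\in\cD$ with $P(f)=g$.
\end{lemma}

\begin{proof}
Injectivity follows from Laplace transforms, since $P$ is strictly increasing on $[0,1]$. The densities $g_n=P(f_n)$ also converge to $g$, and $p_1f_n\le g_n$. Choose $c>0$ with $\sum_{k\ge2}kp_kc^{k-1}\le p_1/2$. The norm $\|h\|_{(s)}=\int e^{-sx}|h|$ is submultiplicative, and for large $s$ we have $\|f_n\|_{(s)}\le c$ for all $n$. Hence
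\[
\|g_n-g_m\|_{(s)}\ge\tfrac12p_1\|f_n-f_m\|_{(s)} .
\]
So $f_n$ converges in $L^1$ on bounded intervals. The bound $p_1f_n\le g_n$ controls the tails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}

(i) It suffices to show that \eqref{cv} holds eventually along any sequence $P_n\to P$ with $P_n(f_n)=g$ and $f_n\in\cD$. By Lemma~\ref{lem:proper}, $f_n\to f$, so $L_{f_n}\to L_f$ uniformly.

Let $z=L_f(s)\in V$. Take a closed disc $\Delta\subset\HH$ about $s$ in which $s$ is the only zero of $L_g'$ and of $L_f-z$. Let $z_n$ be any critical point of $P_n$ within $\eta$ of $z$. Then $z_n\to z$. By Rouch\'e's theorem, for large $n$ there is $\sigma_n\in\Delta$ with $L_{f_n}(\sigma_n)=z_n$. The chain rule for $L_g=P_n\circ L_{f_n}$ gives $L_g'(\sigma_n)=0$, so $\sigma_n=s$. Thus $P_n(z_n)=L_g(s)=P(z)$.

\medskip
(ii) Let $\widetilde P\to P$ subject to \eqref{cv}. The set $K=L_f(\overline\HH)\cup\{0\}$ is compact, and by regularity the zeros of $P'$ in $K$ are exactly the points of $V$. We first construct, on a fixed neighbourhood of $K$, a holomorphic function $R$ with
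\begin{equation}\label{R}
\widetilde P\circ R=P,\qquad \sup_y|R(y)-y|\to0 .
\end{equation}

We use the following consequence of Rouch\'e's theorem. Let $\widetilde A\to A$ uniformly near a compact set on which $A'\ne0$. Then there is $\tau>0$ such that eventually, for each $y$ in that set, the equation $\widetilde A(y')=A(y)$ has exactly one root within $\tau$ of $y$. This root is holomorphic in $y$ and tends to $y$ uniformly.

Let $z\in V$ and write $P(y)-P(z)=(y-z)^mU(y)$ with $U(z)\ne0$. Choose $\gamma<\eta/3$, common to all $z\in V$, so that the disc $|y-z|\le3\gamma$ misses $[0,1]$, $U$ has no zero on it, and $A(y)=(y-z)U(y)^{1/m}$ has nonvanishing derivative on it.

In this disc, $\widetilde P-P(z)$ eventually has $m$ zeros and $\widetilde P'$ has $m-1$ zeros, all tending to $z$. If $l$ of the former are distinct, they account for exactly $m-l$ of the latter. By \eqref{cv} they account for all of them, so $l=1$. Hence
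\[
\widetilde P(y)-P(z)=(y-\tilde z)^m\widetilde U(y),
\]
where $\widetilde U\to U$ uniformly by the maximum principle. Thus $\widetilde P-P(z)=\widetilde A^m$ with $\widetilde A\to A$. On $|y-z|\le2\gamma$, define $R(y)$ as the root near $y$ of $\widetilde A(\cdot)=A(y)$.

Next, remove from $K$ the open discs of radius $\gamma$ about $V$. On a small compact neighbourhood of what remains, $P'\ne0$, and we define $R(y)$ as the root near $y$ of $\widetilde P(\cdot)=P(y)$. By uniqueness of that root, the definitions agree on overlaps, $R(0)=0$, $R(1)=1$, and $R$ is real on $[0,1]$. This proves \eqref{R}.

By Lemma~\ref{lem:alg}, the spectrum of $f$ in the algebra $\C\delta_0\oplus W_f$ is $K$. Using a fixed contour about $K$, put
\[
\tilde f=\frac1{2\pi i}\oint R(y)\,(y\delta_0-f)^{-1}\,dy .
\]
Then $L_{\tilde f}=R\circ L_f$. The listed properties of $R$ show that $\tilde f$ has no atom at zero, is real, and has integral $1$. By \eqref{R}, $\tilde f\to f$ in $W_f$, which means that $\|\tilde f/f-1\|_\infty\to0$. So $\tilde f$ is eventually a probability density, and $\widetilde P(\tilde f)=g$ by comparing transforms. Uniqueness follows from Lemma~\ref{lem:proper}.\qed

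\subsection{Proof of Theorem~\ref{thm:global}}

Let $\Lambda$ be the finite set of values of $P$ at its critical points in the closed unit disc. Fix a compact set $K\subset\HH$, symmetric about the real axis. Let $O_K$ be the set of $b$ for which the zeros of $L_f'$ in $K$ are simple, and the values of $L_g$ at these zeros are distinct and lie outside $\Lambda$.

The complement of $O_K$ is closed. Indeed, multiple zeros and values in $\Lambda$ persist under limits, and two zeros with the same value either stay apart or merge into a multiple zero.

To show that $O_K$ is dense, replace $f$ by $f(1+\tau\beta)$. Here $\tau$ is small, and $\beta\in C_c(0,\infty)$ is real with $\int f\beta=0$. This changes $b$ by $\log(1+\tau\beta)$ and changes $L_f$ by $\tau L_{f\beta}$.

The zeros $\sigma_i$ of $L_f'$ in $K$ are finite in number and non-real. For those with $\Im\sigma_i>0$, the numbers $L_{f\beta}(\sigma_i)$ and $L_{f\beta}'(\sigma_i)$ can be prescribed freely. Otherwise a nontrivial real combination of $1$ and the real and imaginary parts of $e^{-\sigma_ix}$, $xe^{-\sigma_ix}$ would vanish on a set of positive measure. We perturb three times, each time with a small $\tau\ne0$. After each perturbation, all zeros in $K$ lie near the previous ones.

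First take $L_{f\beta}'(\sigma_i)\ne0$. The new zeros solve $-L_f'/L_{f\beta}'=\tau$, and are simple because a nonconstant holomorphic function has isolated critical points. Under further perturbations a simple zero moves smoothly, and the value of the transform there has $\tau$-derivative $L_{f\beta}(\sigma_i)$.

Second, take these derivatives nonzero. This achieves $P'(L_f(\sigma_i))\ne0$ for all $i$.

Third, choose $P'(L_f(\sigma_i))L_{f\beta}(\sigma_i)$, for $\Im\sigma_i>0$, to be distinct points of the upper half-plane. The values of $L_g$ at all the zeros then move with distinct nonzero velocities, so the perturbed $b$ lies in $O_K$.

Now intersect the sets $O_K$ over an exhaustion of $\HH$ and apply Baire's theorem. For $b$ in the intersection, the factor $L_f'$ in \eqref{chain} contributes at most $1$ to $\#_g(v)$, and contributes nothing if $\#_{P,f}(v)>0$. This proves the first claim. Since $L_g'<0$ on $(0,\infty)$, a real critical value is taken at two conjugate points, so $\#_g(v)\ge2$. The remaining claims follow from this and \eqref{chain}.\qed

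\subsection{Proof of Theorem~\ref{thm:est}}

\textit{The local inverse.} The map $(\theta,h)\mapsto P_\theta(h)$ is $C^2$ near $(\theta_0,f)$ in $\R^d\times L^1(\R)$. Its derivative in $h$ at that point is convolution with $q$, which is invertible. The implicit function theorem gives a $C^2$ map $\Phi$, defined near $(\theta_0,g)$, such that $\Phi(\theta,g')$ is the only solution near $f$ of $P_\theta(h)=g'$.

If $g'$ is a density close to $g$ and $\theta$ is close to $\theta_0$, this solution meets the requirements of Step~3. In particular its integral is $1$, being the solution near $1$ of $P_\theta(y)=1$. Put
\[
\mathcal T(\theta,g')=M\cC\Phi(\theta,g'),\qquad
\mathbf b(t)=\cC(r*\dot P(f))(t)=\langle\psi_t,\ell\rangle,\qquad
\Gamma=\langle\mathbf m,\ell^\top\rangle .
\]
Then $\partial_\theta\mathcal T(\theta_0,g)=-\Gamma$. Since $\mathbf m$ is a basis of $\cE$,
\begin{equation}\label{gamma}
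\ell^*=\Gamma^\top\Sigma^{-1}\mathbf m,\qquad \I=\Gamma^\top\Sigma^{-1}\Gamma,\qquad \Pi\psi_t=\mathbf c(t)^\top\Sigma^{-1}\mathbf m .
\end{equation}

Thus $\Gamma$ is injective, and $\theta_0$ is an isolated zero of $\mathcal T(\cdot,g)$. Suppose $g=P_\theta(h)$ with $h\in\cD$ and $\theta$ near $\theta_0$. By Lemma~\ref{lem:proper}, $h$ is near $f$, so $h=\Phi(\theta,g)$. As $h$ vanishes on the negative half-line, $\mathcal T(\theta,g)=0$, and hence $\theta=\theta_0$. This proves the first assertion.

\medskip
\textit{The pilot.} Let $g_n=P_{\theta_n}(f_n)$ and $G_n=\cC g_n$, and let $\mathbb G_n$ be the empirical distribution function. By Lemma~\ref{lem:hist}, $\hat g\to g$ in $L^1$ in probability. Since $f\in\cF$, also $P_{\check\theta}(\check f)\to g$. Compactness of $\Theta$, Lemma~\ref{lem:proper} and \eqref{A} give $(\check\theta,\check f)\to(\theta_0,f)$ in probability.

Regularity is an open condition, $\kappa$ is locally constant, and $r$ is continuous in $\cA$ as a function of the pair. Hence $\Sigma$, $\Gamma$, $\mathbf b$ and $\mathbf c$ are continuous in the pair, the last two in the supremum norm. So the pilot has the correct index with probability tending to one, and $\widehat\Sigma$ and $\hat{\mathbf c}$ are consistent.

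\medskip
\textit{Linearisation.} Put $Y_n=\sqrt n\,r*(\mathbb G_n-G_n)$. By the quantile transformation, $\sqrt n(\mathbb G_n-G_n)\Rightarrow\mathbb B\circ G$, where $\mathbb B$ is a Brownian bridge. Convolution with $r$ is bounded for the supremum norm. Therefore $Y_n\Rightarrow Y=r*(\mathbb B\circ G)$, and $Y$ has covariance $\langle\psi_s,\psi_t\rangle$.

Let $\theta=\theta_n+O_\P(n^{-1/2})$ be possibly random. With probability tending to one,
\[
\hat g-g_n=q_n*(\hat f_\theta-f_n)+(P_\theta-P_{\theta_n})(f_n),\qquad
q_n=\int_0^1P_\theta'\bigl(f_n+\tau(\hat f_\theta-f_n)\bigr)\,d\tau .
\]
Since $\hat f_\theta=\Phi(\theta,\hat g)\to f$ in $L^1$, we have $q_n^{-1}\to r$ in $\cA$, in probability. The last term in the first identity is $(\theta-\theta_n)^\top\dot P(f)+o_\P(n^{-1/2})$ in $L^1$. Convolve with $q_n^{-1}$, apply $\cC$, and use Lemma~\ref{lem:hist}. This gives, in the supremum norm,
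\begin{equation}\label{lin}
\sqrt n(\widehat F_\theta-F_n)=Y_n-\mathbf b^\top\sqrt n(\theta-\theta_n)+o_\P(1).
\end{equation}
Since $MF_n=0$, it follows that
\begin{equation}\label{linT}
\sqrt n\,T_n(\theta)=MY_n-\Gamma\sqrt n(\theta-\theta_n)+o_\P(1).
\end{equation}

\textit{The limit laws.} The Hessian in $\theta$ of $\mathcal T^\top\Sigma^{-1}\mathcal T$ is continuous in $(\theta,g',\Sigma)$, and equals $2\I$ at the true values. With probability tending to one, the criterion of Step~4 is therefore uniformly convex on a fixed ball about $\theta_0$. By \eqref{linT}, its gradient at $\theta_n$ is $O_\P(n^{-1/2})$. So it has exactly one stationary point in that ball, at distance $O_\P(n^{-1/2})$ from $\theta_n$. As $\check\theta$ is consistent, this point is $\hat\theta$.

The first-order condition gives $\Gamma^\top\Sigma^{-1}\sqrt n\,T_n(\hat\theta)=o_\P(1)$. By \eqref{lin} and \eqref{linT}, the normalised errors converge jointly to
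\begin{equation}\label{limit}
\zeta=\I^{-1}\Gamma^\top\Sigma^{-1}MY,\qquad
Z=Y-\mathbf b^\top\zeta-\mathbf c^\top\Sigma^{-1}(MY-\Gamma\zeta).
\end{equation}
By \eqref{gamma}, this pair has the stated covariance.

Up to $o_\P(1)$, $J_n$ is the squared distance of $\Sigma^{-1/2}MY_n$ from the $d$-dimensional range of $\Sigma^{-1/2}\Gamma$. The vector $\Sigma^{-1/2}MY_n$ is asymptotically standard normal in $\R^\kappa$, which completes (i).

The alternatives in (ii) are contiguous to $g$. By Le Cam's third lemma, they shift the limit of this vector by $\Sigma^{-1/2}\langle\mathbf m,\nu\rangle$. The shift is the coordinate vector of $\Pi\nu$ in the orthonormal basis $\Sigma^{-1/2}\mathbf m$ of $\cE$. In the same basis, the range of $\Sigma^{-1/2}\Gamma$ corresponds to the span of $\ell^*$. This proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:lb}}

Suppose first that $f\in\cS$. By Lemma~\ref{lem:alg}, $f$ has spectral radius $1<\rho$ in $\C\delta_0\oplus W_f$. Hence $(\theta,h)\mapsto P_\theta(h)$ is $C^2$ near $(\theta_0,f)$ as a map from $\R^d\times W_f$ to $W_f$. In particular, $p_1f\le g\le Cf$ and $\ell$ is bounded.

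Let $\nu=a^\top\ell^*+\nu_1$, where $a\in\R^d$ and $\nu_1$ is bounded, centred and orthogonal to $\cE$. These are exactly the bounded centred functions with $\Pi_0\nu=0$. The function $\nu-a^\top\ell$ is bounded, centred and orthogonal to $\cE$. By Lemma~\ref{lem:index}(ii),
\[
h=r*\bigl((\nu-a^\top\ell)g\bigr)\in W_f,\qquad \textstyle\int h=0 .
\]
So $f+\tau h\in\cD$ for small $|\tau|$, and uniformly in $x$,
\begin{equation}\label{path}
P_{\theta_0+\tau a}(f+\tau h)=g\,\bigl(1+\tau\nu+O(\tau^2)\bigr).
\end{equation}
For $\tau=n^{-1/2}$, the squared Hellinger distance between \eqref{path} and $g(1+\nu/\sqrt n)$ is $O(n^{-2})$. This proves (iii).

\medskip
(i) By \eqref{path}, these submodels are locally asymptotically normal, with the linear space of the functions $\nu$ as tangent space. Along them the parameters have derivatives
\[
a=\langle\I^{-1}\ell^*,\nu\rangle,\qquad
\cC h(t)=\langle\psi_t,\nu-a^\top\ell\rangle=\langle(1-\Pi)\psi_t,\nu-a^\top\ell\rangle=\langle\psi_t^*,\nu\rangle .
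\]
The functions $\I^{-1}\ell^*$ and $\psi_t^*$ are uniformly bounded and belong to the tangent space. They are therefore the efficient influence functions. The Gaussian element $(\zeta,Z)$ with their covariance is tight by \eqref{limit}.

In this situation, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem~3.11.5) applies to any estimator sequence. It states that the supremum, over finite sets of $\nu$, of the lower limit of the maximal risk at $\tau=n^{-1/2}$ is at least $\E\lambda(\|(\zeta,Z)\|_*)$. Finitely many such paths eventually lie in any neighbourhood of $(\theta_0,f)$. This proves the bound for $f\in\cS$.

For a general regular $f$, apply this bound at $f'\in\cS$ close to $f$, and let $f'\to f$. With the bridge $\mathbb B$ fixed, every term of \eqref{limit} converges, so the bounds converge too.

Theorem~\ref{thm:est}(i) gives convergence of the risk of $(\hat\theta,\widehat F)$ along every sequence $(\theta_n,f_n)\to(\theta_0,f)$. A diagonal argument then shows that the bound is attained.

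\medskip
(ii) A critical point of $P$ is visible exactly when the characteristic function of $f$ winds about it. So $V$ is locally constant in $f$. By \eqref{rank}, $\I$ stays singular near $f$, and we may assume $f\in\cS$.

Take a unit vector $a$ with $a^\top\ell^*=0$, and take $\nu=0$. For fixed $c>0$ and $m$, consider \eqref{path} at $\tau=2jc/\sqrt n$, $j=1,\dots,m$. The corresponding laws of the sample are at total variation distance $o(1)$ from one another. The $m$ events that an estimator is closer than $c/\sqrt n$ to the respective parameter are disjoint. So one of them has probability at most $1/m+o(1)$ under its own law, and the maximal risk is at least $(1-1/m)\lambda(c)-o(1)$. Let $c,m\to\infty$.\qed

\appendix
\section{Convolution algebras}

We use Wiener's lemma in two classical forms. An element of $\cA$ is invertible if its transform has no zero on $i\R\cup\{\infty\}$. An element of $\cA_+=\C\delta_0\oplus L^1(0,\infty)$ is invertible in $\cA_+$ if its transform has no zero on $\overline\HH\cup\{\infty\}$. The value at $\infty$ is the coefficient of $\delta_0$.

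The first limit in (S1) is automatically locally uniform in $y$. It implies that for each $c>0$ we have $e^{cx}f(x)\to\infty$, and $f(x+y)\le2e^{cy}f(x)$ for large $x$ and all $y\ge0$. Given the first limit, the second is equivalent to
\begin{equation}\label{mid}
\lim_{A\to\infty}\limsup_{x\to\infty}\frac1{f(x)}\int_A^{x-A}f(y)f(x-y)\,dy=0 .
\end{equation}
So (S1) passes to any density that is asymptotically proportional to $f$.

For $w\in\cS$, let $W_w$ be the space of functions on $(0,\infty)$ with $\|h\|_w=\|h/w\|_\infty<\infty$. The following lemma is a variant of results of Chover et al.\ (1973).

\begin{lemma}\label{lem:alg}
Under an equivalent norm, $\C\delta_0\oplus W_w$ is a Banach algebra. Its characters are the maps $h\mapsto L_h(s)$ with $s\in\overline\HH\cup\{\infty\}$.
\end{lemma}

\begin{proof}
For each $\eps>0$ there is $C_\eps$ such that
\begin{equation}\label{conv}
\|h*k\|_w\le C_\eps\bigl(\|h\|_1\|k\|_w+\|h\|_w\|k\|_1\bigr)+\eps\|h\|_w\|k\|_w .
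\end{equation}
For large $x$, split the convolution integral at $A$ and $x-A$, and use \eqref{mid} and the first limit in (S1). For bounded $x$, split it at $x/2$, and use that $w(y)\le Cw(x)$ for $x/2\le y\le x$, by (S2) and continuity. Since $\|h\|_1\le\|h\|_w$, the first claim follows.

Let $\chi$ be a character. If it vanishes on $W_w$, it is evaluation at $\infty$. Otherwise, \eqref{conv} and $\chi(h)^2=\chi(h*h)$ show that $\chi(h_n)\to0$ whenever $\|h_n\|_w$ is bounded and $\|h_n\|_1\to0$. Hence $B\mapsto\chi(w1_B)$ is an absolutely continuous complex measure. It follows that $\chi(h)=\int h\omega$ for some $\omega\ne0$ with $\int|\omega|w<\infty$.

Multiplicativity gives $\omega(x+y)=\omega(x)\omega(y)$ almost everywhere. Choose $k\in C_c^\infty(0,\infty)$ with $\int k\omega=1$. Then $\omega(x)=\int k(y-x)\omega(y)\,dy$ almost everywhere. The right-hand side is smooth on $[0,\infty)$ and equals $1$ at $0$, so $\omega(x)=e^{-sx}$ for some $s\in\C$. Since $w$ has no exponential moment, $\Re s\ge0$.
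\end{proof}

\begin{lemma}\label{lem:index}
Let $(P,f)$ be regular and $u\in L^1(0,\infty)$.
\begin{itemize}
\item[(i)] $M\cC(r*u)=0$ if and only if $L_u$ vanishes at each $s_j$ to order at least $\mu_j$. Consequently, the components of $\mathbf m$ form a basis of $\cE$.
\item[(ii)] If this holds, $f\in\cS$ and $u\in W_f$, then $r*u$ is supported on $(0,\infty)$ and belongs to $W_f$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h\in\cA_+$ with $L_h(\sigma)=0$ for some $\sigma\in\HH$. The function
\[
v(x)=-\int_x^\infty e^{\sigma(x-y)}h(y)\,dy,\qquad x>0,
\]
is integrable and has transform $L_h(s)/(s-\sigma)$. Thus $h+(\sigma+1)v$ has transform $L_h(s)(s+1)/(s-\sigma)$.

Put $\varpi(s)=\prod_j(s-s_j)^{\mu_j}$. If $L_h$ vanishes at each $s_j$ to order $\mu_j$, iteration gives an element $Dh\in\cA_+$ with transform $(s+1)^\kappa L_h/\varpi$. The transform of $Dq$ has no zeros, so $Dq$ is invertible in $\cA_+$.

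(i) Let $u_1=(Dq)^{-1}*u$. Let $a$ be the polynomial of degree less than $\kappa$ that agrees with $(s+1)^\kappa L_{u_1}$ to order $\mu_j$ at each $s_j$. The vanishing condition on $L_u$ is equivalent to $a=0$. On the imaginary axis,
\[
L_{r*u}=\frac{(s+1)^\kappa}{\varpi}\Bigl(L_{u_1}-\frac{a}{(s+1)^\kappa}\Bigr)+\frac a\varpi .
\]
By the construction of $D$, the first term is the transform of an integrable function on $(0,\infty)$. By partial fractions, the second is the transform of an exponential polynomial on $(-\infty,0)$. Integration by parts gives, for $\Re s<0$,
\[
\int_{-\infty}^0e^{-st}\,\cC(r*u)(t)\,dt=\frac1s\Bigl(\frac{a(s)}{\varpi(s)}-\frac{a(0)}{\varpi(0)}\Bigr)=\frac{a_1(s)}{\varpi(s)},
\]
where $a_1$ is a polynomial of degree less than $\kappa$. The equation $M\cC(r*u)=0$ says that this function vanishes to order $\kappa$ at $s=-1$. That is equivalent to $a_1=0$, and hence to $a=0$, because $a/\varpi$ vanishes at infinity.

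Now take $u=\nu g$ with centred $\nu\in L^2(g)$. Then $M\cC(r*u)=\langle\mathbf m,\nu\rangle$. So $\cE$ and the span of $\mathbf m$ have the same orthogonal complement, and they coincide.

(ii) Let $w=(f+e^{-x})/2$. This density belongs to $\cS$ and is bounded away from zero near the origin. Hence $\int_x^\infty e^{-c(y-x)}w(y)\,dy\le C_cw(x)$ for all $x,c>0$, and $D$ preserves $\C\delta_0\oplus W_w$. Lemma~\ref{lem:alg} shows that $q-p_1\delta_0\in W_f\subset W_w$, and that $Dq$ is invertible in $\C\delta_0\oplus W_w$. So
\[
h=r*u=(Dq)^{-1}*Du\in W_w .
\]
Finally, $f*w\le Cf$. Away from $0$ this follows from $w*w\le Cw$. Near $0$ it follows from $f*f\le Cf$ and $F\le Cf$, the latter by (S2). The identity $p_1h=u-(q-p_1\delta_0)*h$ now gives $h\in W_f$.
\end{proof}

\section{The histogram}

For a fixed density, the consistency of this estimator is classical; see Lugosi and Nobel (1996). We need it along sequences.

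\begin{lemma}\label{lem:hist}
If the sample has density $g_n\to g$ in $L^1$, then $\|\hat g-g\|_1\to0$ in probability, and $\|\cC\hat g-\mathbb G_n\|_\infty=O(n^{-2/3})$ almost surely.
\end{lemma}

\begin{proof}
There are $m=\lfloor(n-1)/k_n\rfloor$ cells $I_j$. The two distribution functions differ by at most $k_n/n$ at the endpoints of the cells, and monotonicity gives the second claim.

Each $\int_{I_j}g_n$ has the beta law with parameters $k_n$ and $n+1-k_n$. Hence
\begin{equation}\label{beta}
\E\sum_{j=1}^m\Bigl|\int_{I_j}g_n-\frac1m\Bigr|\le\frac{m\sqrt{k_n}}n+\Bigl|\frac{mk_n}{n+1}-1\Bigr|\to0 .
\end{equation}
Let $A_n$ average a function over each cell and set it to zero elsewhere. This is a contraction of $L^1$, and \eqref{beta} gives $\|\hat g-A_ng\|_1\to0$ in probability.

Let $h$ be an integrable step function. Then $A_nh=h$ outside the set $B_n$ formed by the cells containing a jump of $h$ and the complement of all the cells. By \eqref{beta}, $\int_{B_n}g\to0$ in probability. Therefore
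\[
\|A_ng-g\|_1\le2\|g-h\|_1+2\int_{B_n}|h|\le4\|g-h\|_1+o_\P(1),
\]
and $\|g-h\|_1$ can be made arbitrarily small.
\end{proof}

\section{Condition \eqref{reg} is generic}\label{app:reg}

\begin{proposition}
For each $P\in\cN$, the densities satisfying \eqref{reg} form an open dense subset of $\cD$.
\end{proposition}

\begin{proof}
The set is open because $P'\circ L_f$ tends to $p_1>0$ at infinity. For density, we may start from a compactly supported $f$, with characteristic function $\phi$. The closed unit disc contains finitely many critical points $z$ of $P$, and none equals $0$ or $1$. So $\phi(u)$ is critical for only finitely many real $u$, all nonzero. Choose $a>0$ with $e^{iau}\ne1$ at those $u$.

The density $(1-\eps)f+\eps f(\cdot-a)$ violates \eqref{reg} exactly when
\[
\eps(e^{iau}-1)\phi(u)=z-\phi(u)
\]
for some real $u$ and some critical $z$. By the choice of $a$, each pair $(u,z)$ allows at most one $\eps$. As $\eps$ is real, $u$ must be a zero of the real-analytic function
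\[
u\mapsto\Im\Bigl[(z-\phi(u))\,\overline{(e^{iau}-1)\phi(u)}\Bigr].
\]
Its derivative at $0$ is $a(1-\Re z)\ne0$, so it has countably many zeros. Thus only countably many $\eps$ are excluded.
\end{proof}

\end{document}
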